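# Optimal Distributed Subdata Selection for Regression Diagnostics

Claude

*Autonomous unpublished manuscript*

## Abstract

When big data are held at many sites, a main reason for collecting a subsample of raw records is to check the fitted model. Which records should be collected for this purpose has been an open question. It is answered here for lack-of-fit testing against Sobolev alternatives of integer smoothness $s>d/2$, with normal errors and $d$ uniformly distributed covariates.

Suppose that $r=n^{\nu}$ out of $n$ records are selected, where $2s/(2s+d)<\nu<1$. Consider all tests and all two-step rules that select records independently, with probabilities depending on a pilot sample, the covariates and the response. The exact asymptotic minimax power is given by the full-data formula with $n$ replaced by $(c_*nr)^{1/2}$, where $c_*\approx2.11$. Apart from a vanishing fraction of the budget, the optimal subsample consists of the records in a random patch of the covariate space whose residuals exceed about $1.266$ standard deviations in absolute value. It does not depend on $s$. In contrast, the probabilities that are optimal for weighted estimation have effective sample size at most $r$, up to logarithmic factors.

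The minimax separation rate over all interactive protocols that transmit $r$ records with short annotations is also determined up to logarithmic factors, for any number of sites of equal expected size.

*Keywords:* Big data, Distributed subsampling, Lack-of-fit test, Minimax power, Regression diagnostic

## 1. Introduction

Large data sets are often spread over many locations and cannot be pooled. Subsampling is a popular remedy, and most of its theory concerns estimation. For example, Ma et al. (2015) studied leverage-based sampling. Wang et al. (2018) derived probabilities that minimize the asymptotic mean squared error in logistic regression. Wang et al. (2019) selected subdata through the information matrix.

Zhang & Wang (2021) obtained optimal probabilities and allocation sizes for a linear model whose data are stored at $K$ sites. They observed that summary statistics are enough for estimation in this model, whereas diagnostics call for raw records. They gave numerical evidence that their subsample is useful for diagnostics, and left open whether it is optimal and what an optimal subsample would be.

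We study this question for the basic diagnostic task of detecting lack of fit. With full data, its exact minimax theory is due to Ermakov (1990) and, for multivariate regression, to Ingster & Sapatinas (2009). Less is known under a budget. Han et al. (2023) chose a sampling strategy to maximize the asymptotic power of a kernel smoothing test. Diakonikolas et al. (2019) traded samples against memory and communication in testing discrete distributions. Acharya et al. (2020) and Szabó et al. (2023) studied Gaussian signal detection when each site sends a limited number of bits, and showed the value of shared randomness. To our knowledge, the best power that $r$ selected regression records can give has not been determined, even at the level of rates.

Our results assume normal errors, uniform covariates in a fixed dimension $d$, and Sobolev alternatives of integer order $s>d/2$. They are as follows.

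First, we bound the power of every test based on a two-step subsampling rule. The bound shows that the Poisson version of the rule of Zhang & Wang (2021) is not optimal for diagnostics. It loses a power of $n$ in the separation rate.

Second, we find the optimal rule and its exact power. For $r=n^\nu$ with $2s/(2s+d)<\nu<1$, the best $r$ records are worth about $1.45\sqrt{nr}$ randomly chosen ones. The reason is that lack of fit is detected from pairs of nearby records. If the covariate space is resolved into $D$ cells, a subsample that is spread out contains about $r^2/D$ such pairs. A subsample that takes a fixed fraction of the records in a few random cells contains about $rn/D$.

Third, we allow the sites to compute with all their records and to interact. We determine the minimax rate up to logarithmic factors, and thereby identify when such protocols can improve on subsampling.

Section 2 introduces a general subsampling test and bounds its power. Section 3 derives the optimal probabilities and a two-step algorithm that attains the bound. Section 4 treats interactive protocols, and Section 5 concludes. The proofs are collected in the Appendix.

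## 2. Distributed Subsampling Test

The records $(k_i,Z_i,Y_i)$ are independent and identically distributed. The label $k_i\in\{1,\dots,K\}$ names the site that holds the record, and is independent of $(Z_i,Y_i)$. The regressors are $\mathbf X=\mathbf x(Z)\in\mathbb R^p$ for a known map $\mathbf x$, such as $\mathbf x(z)=(1,z^T)^T$. The model is
$$Y=\boldsymbol\beta^T\mathbf X+\sigma\{g(Z)+\epsilon\},\tag{2.1}$$
where $\boldsymbol\beta$ and $\sigma>0$ are unknown and $g$ is the lack of fit. We write $L=\log n$ and impose two conditions.

**Condition (C.1).** *$Z$ is uniform on $[0,1]^d$, and $\epsilon\sim N(0,1)$ is independent of $Z$. The components of $\mathbf x$ are linearly independent smooth functions on $[0,1]^d$. The numbers $d$, $p$, $R>0$ and the integer $s>d/2$ are fixed.*

**Condition (C.2).** *The subsample size is $r=\lceil n^\nu\rceil$ for a fixed $\nu\in(0,1)$.*

For functions, $\|\cdot\|$ is the $L^2$ norm, and $|g|_s^2=\sum_{i_1,\dots,i_s}\|\partial_{i_1}\cdots\partial_{i_s}g\|^2$. We test $H_0:g=0$ against $g\in\mathcal G(\rho)$, where
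$$\mathcal G(\rho)=\Big\{g:\ \int g\,\mathbf x=\mathbf 0,\ \ \rho\le\|g\|\le R,\ \ |g|_s\le R\Big\}.$$
The *minimum power* of a test is its infimum over $\boldsymbol\beta$, $\sigma$ and $g\in\mathcal G(\rho)$. Let $v_d$ be the volume of the unit ball divided by $(2\pi)^d$, and set
$$W=\Big\{\frac{(4s+d)R^2}{d\rho^2}\Big\}^{1/(2s)},\qquad D=v_dW^d,\qquad u(N,\rho)=N\rho^2\Big\{\frac{2s+d}{(4s+d)D}\Big\}^{1/2}.\tag{2.2}$$

Let $\phi$, $\Phi$ and $z_\alpha$ be the standard normal density, distribution function and upper $\alpha$-quantile. For periodic alternatives and a simple null hypothesis, $N$ complete observations give minimax power $\Phi\{u(N,\rho)-z_\alpha\}+o(1)$ (Ingster & Sapatinas, 2009). We therefore call $N$ in (2.2) an *effective sample size*. Note that $u(N,\rho)\asymp1$ means $\rho\asymp N^{-2s/(4s+d)}$ and $D\asymp N^{2d/(4s+d)}$.

---

**Algorithm 1** General Distributed Subsampling Test

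- *Pilot:* Collect the first $r_0\le r$ records. Broadcast them together with a random seed.
- *Sampling:* Site $k$ sends each of its other records independently with probability $\pi_k(Z_i,Y_i)$. The functions $\pi_k$ may depend in any measurable way on the pilot and the seed.
- *Testing:* Apply any test to the pilot, the seed and the selected records with their labels.

---

The pilot records are not counted in $n$. Since $r=o(n)$, this convention affects no limit. A rule has *budget* $r$ if, under $H_0$, it selects at most $r$ records with probability tending to one. Expected allocation sizes are included in the choice of the $\pi_k$.

Given the pilot and the seed, define under $H_0$
$$q(z)=E\{\pi_k(Z,Y)\mid Z=z\},\qquad J(z)=E\{\epsilon^2\pi_k(Z,Y)\mid Z=z\},$$
where the expectations are over the label $k$ and the error $\epsilon$. These are the local cost and the local information of the rule.

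**Theorem 1.** *Assume (C.1) and (C.2). Let $rL^2\le N\le n$ and $u(N,\rho)\to u\in(0,\infty)$. Suppose that, for some fixed $(\boldsymbol\beta,\sigma)$ and with probability tending to one under $H_0$,*
$$n\int q\le Cr,\qquad n\|J\|\le\{1+o(1)\}N,\qquad n\|J\|_\infty\le o(N\sqrt D),\tag{2.3}$$
*where the right-hand sides are nonrandom. Then every test in Algorithm 1 of asymptotic level $\alpha$ has minimum power at most $\Phi(u-z_\alpha)+o(1)$.*

**Remark 1.** Suppose that $\|q\|_\infty\le Cr/n$ with probability tending to one. This holds for uniform sampling and for leverage sampling based on a consistent pilot. It also holds for the Poisson version of the rule of Zhang & Wang (2021), where $\pi_k\propto\max(|Y-\tilde{\boldsymbol\beta}_0^T\mathbf X|,c)\|\mathbf X\|$ and the normalizing constant is estimated from the pilot.

Splitting at $|\epsilon|=4\sqrt L$ gives $\|J\|_\infty=O(rL/n)$, so (2.3) holds with $N=rL^2$. Hence no test based on such a subsample has minimum power above $\alpha+o(1)$ when $\rho=o\{(rL^2)^{-2s/(4s+d)}\}$. Up to a logarithmic factor, this is the rate of $r$ randomly chosen records.

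## 3. Optimal Subsampling Criterion

Theorem 1 suggests maximizing $\|J\|$ for a given expected size $n\int q$. This criterion is convex in the probabilities, so it rewards concentration. Put
$$q_t=P(|\epsilon|>t),\qquad J_t=E\{\epsilon^2I(|\epsilon|>t)\}=q_t+2t\phi(t).$$

**Theorem 2.** *The equation $J_t=2t^2q_t$ has a unique positive root $t_*$. Let $q_*=q_{t_*}$, $J_*=J_{t_*}$ and $c_*=J_*^2/q_*$. Under (C.1), every rule with $n\int q=r$ satisfies*
$$n\|J\|\le N_*:=(c_*nr)^{1/2}.\tag{3.1}$$
*Equality holds if and only if, almost surely under $H_0$,*
$$\pi_k(Z,Y)=I(Z\in\mathcal P)\,I(|Y-\boldsymbol\beta^T\mathbf X|>t_*\sigma)\tag{3.2}$$
*for a set $\mathcal P$ of volume $r/(nq_*)$ that is common to all sites.*

Numerically, $t_*\approx1.266$, $q_*\approx0.206$ and $c_*\approx2.11$.

Three obstacles separate (3.2) from a minimax procedure. The parameters are unknown, so we use a pilot. The lack of fit may avoid any fixed patch $\mathcal P$, so we draw the patch at random. Finally, the lack of fit may be so localized that a random patch misses it. For this we add a *guard sample* of size $o_P(r)$, whose sampling rate varies strongly from place to place.

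Each device has precedents. Extreme residuals are selected in two-phase designs (Tao et al., 2020), shared random numbers go back to Brewer et al. (1972), and the rates $1/U_j$ below are borrowed from precision sampling (Andoni et al., 2011).

Divide $[0,1]^d$ into $M=b^d$ equal cubes $Q_j$, where $b=\lceil(nL^{13}/r)^{1/d}\rceil$. No attempt is made to optimize powers of $L$.

---

**Algorithm 2** Two-Step Strategy for Diagnostics

**Step 1.**

- From a pilot of size $r_0=\lceil r/L\rceil$, compute the least squares estimate $\tilde{\boldsymbol\beta}_0$ and the residual standard deviation $\tilde\sigma$.
- Let $\mathcal P$ be the union of $M'=\lfloor(1-L^{-1/2})Mr/(nq_*)\rfloor$ cubes drawn uniformly without replacement.
- Draw independent $U_j\sim\mathrm{Unif}(0,1)$ and put $p_j=\min\{1,r/(nL^2U_j)\}$. Broadcast $\tilde{\boldsymbol\beta}_0$, $\tilde\sigma$ and the seed.

**Step 2.** Each site computes $e_i=(Y_i-\tilde{\boldsymbol\beta}_0^T\mathbf X_i)/\tilde\sigma$ and contributes to two samples.

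- The *main sample* contains all records with $Z_i\in\mathcal P$ and $|e_i|>t_*$.
- The *guard sample* contains each record in $Q_j$ independently with probability $p_j$.

If the total, including the pilot, would exceed $r$, stop and reject $H_0$.

---

This is an instance of Algorithm 1, since the guard membership of a main-sample record can be drawn at the center.

To define the test, let $\psi_l$ be the orthonormal eigenfunctions of the form $|\cdot|_s^2$ on the Sobolev space of the unit cube, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$. Let $\psi_{jl}$ be the copy of $\psi_l$ on $Q_j$, normalized in $L^2$ and zero elsewhere. We use the weights of Ermakov (1990):
$$w_l=\{1-\lambda_l(b/W)^{2s}\}_+,\qquad\Delta^2=\sum_lw_l^2,\qquad\kappa(z,z')=\sum_{j,l}w_l\psi_{jl}(z)\psi_{jl}(z').$$
Let $T=\sum e_ie_{i'}\kappa(Z_i,Z_{i'})$, summed over ordered pairs $i\ne i'$ in the main sample. Let $T_j$ be the same sum over the guard sample in $Q_j$, and let $V_j^2=\sum\kappa(Z_i,Z_{i'})^2$ over the latter pairs. We reject $H_0$ if
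$$T>z_\alpha\,nJ_*\Delta\sqrt{2M'}\qquad\text{or}\qquad T_j>L^2V_j\ \text{ for some }j.\tag{3.3}$$

**Theorem 3.** *Assume (C.1) and (C.2), and let $\nu_0=2s/(2s+d)$.*

*(a) Suppose that $\nu>\nu_0$ and $u(N_*,\rho)\to u\in(0,\infty)$. Every test in Algorithm 1 with budget $r$ and asymptotic level $\alpha$ has minimum power at most*
$$\Phi(u-z_\alpha)+o(1).$$
*Algorithm 2 with the test (3.3) has budget $r$ and asymptotic level $\alpha$, and attains this bound. In particular, the minimax separation rate is $(nr)^{-s/(4s+d)}$.*

*(b) Suppose that $\nu\le\nu_0$. If $\rho=o\{(rL)^{-1/2}\}$, no such test has minimum power above $\alpha+o(1)$. If $\rho=L^9r^{-1/2}$, Algorithm 2 with only the second rule in (3.3) has size tending to zero and minimum power tending to one.*

**Remark 2.** The selection does not involve $s$, $R$, $\rho$ or $\alpha$, which enter only through the test. One subsample is thus exactly minimax for every Sobolev ball covered by part (a), and can be drawn before the test is chosen. The result does not depend on $K$. For every $\nu\in(0,1)$, the rate improves on that of Remark 1 by a power of $n$.

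The same subsample also serves for estimation. Let $\hat{\boldsymbol\beta}_{\rm main}$ be the unweighted least squares estimate from the main sample, and let $\boldsymbol\Gamma=E(\mathbf X\mathbf X^T)$.

**Theorem 4.** *Under (C.1), (C.2) and $H_0$, the estimator $\breve{\boldsymbol\beta}=\tilde{\boldsymbol\beta}_0+(\hat{\boldsymbol\beta}_{\rm main}-\tilde{\boldsymbol\beta}_0)/(2t_*^2)$ satisfies*
$$\sqrt r(\breve{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}N\{\mathbf 0,\ \sigma^2\boldsymbol\Gamma^{-1}/(2t_*^2)\}.$$
*If $\mathbf x(z)=(1,z^T)^T$, the trace of this covariance matrix is less than $(2/\pi)\sigma^2(E\|\boldsymbol\Gamma^{-1}\mathbf X\|)^2$.*

The last quantity is the $\mathcal A$-optimal limiting value for the weighted estimators of Zhang & Wang (2021). So under normal errors, which their estimator does not require, the gain for diagnostics costs nothing in estimation relative to their method.

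## 4. Interactive Protocols

In Algorithm 1, records are selected one by one in a single round. We now remove both restrictions. Let the labels be uniform on $\{1,\dots,K\}$, where $1\le K\le n$ may depend on $n$, and put $m=n/K$.

In an *$r$-message protocol*, the sites share a random seed and take turns in a fixed cyclic order, for at most $n^{C_0}$ turns. At its turn, a site passes or publishes a message. Its action is any function of its own records, the seed and the public history. A message consists of at most one of the site's records and at most $C_0L$ bits. At most $r$ messages are published in all, and the test is a function of the history and the seed. Here $C_0$ is a fixed constant.

This class covers multistage and deterministic selection, data-dependent allocation sizes, and rounded weights or summary statistics. Define
$$\rho_K=\max\Big[n^{-\frac{2s}{4s+d}},\ \min\Big\{(nr)^{-\frac{s}{4s+d}},\ (nm)^{-\frac{s}{4s+d}},\ (nmr)^{-\frac{s}{4s+2d}}\Big\}\Big].\tag{4.1}$$

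**Theorem 5.** *Assume (C.1) and (C.2), and suppose that $\nu>\nu_0$ or $K\le r/5$.*

*(a) If $\rho\le\rho_K/L$, the minimum power of every $r$-message protocol exceeds its size by at most $o(1)$.*

*(b) If $\rho\ge L^9\rho_K$ and $C_0$ is large enough, some $r$-message protocol has size tending to zero and minimum power tending to one.*

**Remark 3.** We have $\rho_K=(nr)^{-s/(4s+d)}$ when $m\le\min\{r,(nr)^{d/(4s+d)}\}$. For sites of this size, no amount of interaction or local computing improves on Algorithm 2 by more than a logarithmic factor. Larger sites can gain by aggregating their records, and (4.1) quantifies the gain.

The other three rates in (4.1) are the analogues of those found by Szabó et al. (2023) for one-round protocols in Gaussian white noise, and our tests for them follow theirs. The rate $(nr)^{-s/(4s+d)}$ does not appear in that model.

## 5. Concluding Remarks

For lack-of-fit testing under (C.1) and (C.2), we have answered the question raised by Zhang & Wang (2021). Probabilities that are optimal for weighted estimation spread the subsample too thinly. When $\nu>\nu_0$, the optimal two-step subsample consists essentially of the largest fifth of the absolute residuals in a random patch shared by all sites, and its effective size is $(c_*nr)^{1/2}$.

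Several questions remain. First, the results are asymptotic. The logarithmic factors in Algorithm 2 were chosen for the proofs, and would need to be tuned for realistic sample sizes. Second, the exact constant relies on normal errors and uniform covariates, and we have not treated unknown error or covariate distributions. Third, Theorem 5 leaves a logarithmic gap. Fourth, other diagnostics, such as checks for heteroscedasticity, may lead to different optimal rules.

## 6. Appendix

We write $a\lesssim b$ for $a\le Cb$ with $C$ free of $n$. The following published results are used.

- **(F1)** (Gagliardo–Nirenberg inequality.) On the unit cube, $\|f\|_\infty\lesssim\|f\|+\|f\|^{1-d/(2s)}|f|_s^{d/(2s)}$.
- **(F2)** (Weyl's law; Métivier, 1977.) As $\ell\to\infty$, $\#\{l:\lambda_l\le\ell^{2s}\}\sim v_d\ell^d$.
- **(F3)** (Hall, 1984.) Let $h=h_n$ be a symmetric degenerate kernel of i.i.d. variables $X_i$, and let $h^{(2)}(x,y)=E\{h(X_1,x)h(X_1,y)\}$. If $E(h^{(2)})^2+n^{-1}Eh^4=o\{(Eh^2)^2\}$, then $\sum_{i\ne i'}h(X_i,X_{i'})/(2n^2Eh^2)^{1/2}\xrightarrow{d}N(0,1)$.
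- **(F4)** (Barbour & Hall, 1984.) The total variation distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$.
- **(F5)** (Hanson & Wright, 1971.) If $\mathbf A$ is symmetric with zero diagonal and $\boldsymbol\epsilon$ is standard normal, then $P(|\boldsymbol\epsilon^T\mathbf A\boldsymbol\epsilon|>Cx\|\mathbf A\|_F)\le2e^{-x}$ for $x\ge1$.
- **(F6)** (Latała & Oleszkiewicz, 1994.) A sum $S$ of vectors with independent symmetric signs satisfies $E\|S\|^2\le2(E\|S\|)^2$.

We begin with two lemmas.

**Lemma 1.** *Let $(Z_i,\xi_i)$, $i\le n$, be i.i.d., with $F(z)=E(\xi\mid Z=z)$ and $G(z)=E(\xi^2\mid Z=z)\le\bar G$. Let $\kappa$ be the kernel of a finite-rank operator $0\le\mathcal K\le I$, and put $H^2=E\kappa(Z_1,Z_2)^2$. Then $U=\sum_{i\ne i'}\xi_i\xi_{i'}\kappa(Z_i,Z_{i'})$ can be written as $EU+U_1+U_2$, where*
$$EU=n(n-1)\langle F,\mathcal KF\rangle,\qquad EU_1^2\le4n\bar G\,EU,\qquad EU_2^2\le2n^2\bar G^2H^2.$$
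*Suppose also that $G\to J_*$ uniformly, $E(\xi^4\mid Z)$ is bounded, $H\to\infty$ and $\|\kappa\|_\infty^2=o(nH^2)$. Then $U_2/(\sqrt2\,nJ_*H)\xrightarrow{d}N(0,1)$.*

**Proof.** Take the Hoeffding decomposition. Its linear part has variance at most $4n(n-1)^2\bar G\|\mathcal KF\|^2$, and $\|\mathcal KF\|^2\le\langle F,\mathcal KF\rangle$. Its degenerate part has the kernel $h$ obtained by centering $h_0=\xi\xi'\kappa$ in both arguments, and $Eh^2\le Eh_0^2\le\bar G^2H^2$.

As operators, $h_0$ and $h$ have norm at most $\bar G$, and their difference has rank at most two. Under the further assumptions, it follows that $Eh^2\sim J_*^2H^2$ and $E(h^{(2)})^2\le\bar G^2Eh^2$. Also $Eh^4\lesssim Eh_0^4\lesssim\|\kappa\|_\infty^2H^2$. Now apply (F3). □

The second lemma limits what a protocol can learn about a quadratic form. It is a multi-site, raw-record relative of the two-party bound of Hadar et al. (2019) on estimating a correlation.

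**Lemma 2.** *Let the coordinates of $\boldsymbol\epsilon\sim N(\mathbf 0,\mathbf I_n)$ be the records, assigned to the sites in a fixed way. Let $\Pi$ be the history of a deterministic $r$-message protocol, including the indices of the published coordinates. Let $\mathbf A$ be symmetric with zero within-site blocks. Let $\mathbf B$ consist of the within-site blocks of $\mathbf A^2$, and put $\vartheta=\|\mathbf B\|_{\rm op}$. Then*
$$E\big[\{E(\boldsymbol\epsilon^T\mathbf A\boldsymbol\epsilon\mid\Pi)\}^2\big]\lesssim\vartheta rL.$$

**Proof.** Write $\Pi=(\varsigma,\boldsymbol\epsilon_S)$. Here $\varsigma$ lists the turn, index and bits of each message, and $S=S(\varsigma)$ is the set of published indices. There are at most $e^{CrL}$ possible lists.

Fix $\varsigma$ and $\boldsymbol\epsilon_S$. The list $\varsigma$ occurs exactly when each site responds to this history as $\varsigma$ prescribes. This event is a product over sites of sets of unpublished coordinates. Let $P(\Pi)$ be its Gaussian measure. Given $\Pi$, the sites are therefore independent, and the law of $\boldsymbol\epsilon_{S^c}$ has Kullback–Leibler divergence $-\log P(\Pi)$ from the standard normal law. Since $E\{1/P(\Pi)\}$ is at most the number of lists, Jensen's inequality gives $E\{-\log P(\Pi)\}\lesssim rL$.

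Let $\boldsymbol\mu=E(\boldsymbol\epsilon\mid\Pi)$ and $\mathbf C=\mathrm{Cov}(\boldsymbol\epsilon\mid\Pi)$. The matrix $\mathbf C$ is block diagonal. Diagonalize it within blocks, keeping the published coordinates as basis vectors. Its eigenvalues are $c_i=0$ for $i\in S$ and $c_i>0$ otherwise. Define
$$\chi_i=1\ \ (i\in S),\qquad\chi_i=2(c_i-1-\log c_i)\ \ (i\notin S).$$
The normal law maximizes entropy for a given covariance, so
$$\|\boldsymbol\mu_{S^c}\|^2+\sum_{i\notin S}(c_i-1-\log c_i)\le-2\log P(\Pi).$$
Moreover, $E\|\boldsymbol\epsilon_S\|^2\le rE\max_i\epsilon_i^2\lesssim rL$. Thus
$$E\|\boldsymbol\mu\|^2+E\sum_i\chi_i\lesssim rL.\tag{A.1}$$

Conditional independence and the zero blocks of $\mathbf A$ give
$$\mathrm{Var}(\boldsymbol\epsilon^T\mathbf A\boldsymbol\epsilon\mid\Pi)=4\boldsymbol\mu^T\mathbf{ACA}\boldsymbol\mu+2\,\mathrm{tr}(\mathbf{ACAC}).$$
Unconditionally, the mean is zero and the variance is $2\,\mathrm{tr}\mathbf A^2$. By the law of total variance, the quantity to be bounded is at most $2E\sum_{i,j}A_{ij}^2(1-c_ic_j)$, with entries taken in the basis above. For all $i,j$,
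$$1-c_ic_j\le(1-c_i+\chi_i)+(1-c_j+\chi_j).$$
If neither index is in $S$, this follows from $1-c_ic_j\le-\log c_i-\log c_j$. If exactly one is, it reduces to $c\ge2\log c$. If both are, it is trivial.

Hence the quantity is at most $4E\,\mathrm{tr}\{\mathbf B(\mathbf I-\mathbf C)\}+4\vartheta E\sum_i\chi_i$. Since $E(\mathbf I-\mathbf C)=E(\boldsymbol\mu\boldsymbol\mu^T)$, the first term is at most $4\vartheta E\|\boldsymbol\mu\|^2$. The result follows from (A.1). □

**Proof of Theorem 1.** After transforming the responses, we may take $\boldsymbol\beta=\mathbf 0$ and $\sigma=1$. The assumptions give $\rho^4\asymp D/N^2$ and $D\lesssim N^{2/3}$.

*Step 1: a prior.* Fix a small $\eta>0$. Take a smooth $\chi$ with compact support in $(0,1)^d$, $0\le\chi\le1$ and $\int\chi^2\ge1-\eta$. Then fix a large $\ell$. In this proof the cubes $Q_j$ have side $1/b$ with $b=\lfloor(1-\eta)W/\ell\rfloor$, so that $M=b^d\asymp D$. In the local coordinate $x\in[0,1]^d$ of $Q_j$, let
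$$g=\chi(x)\sum_{\omega\in2\pi\mathbb Z^d}\zeta_{j\omega}\gamma_\omega^{1/2}(\cos\omega^Tx+\sin\omega^Tx),\qquad\gamma_\omega\propto(1-|\omega/\ell|^{2s})_+.$$
The $\zeta_{j\omega}$ are independent symmetric signs, and the scale is set by $E\|g\|^2=(1+\eta)\rho^2$. Then $\|g\|_\infty\lesssim\rho$. The covariance function $\Sigma$ of $g$ vanishes across cubes, and within a cube it equals $\chi(x)\chi(x')\sum\gamma_\omega\cos\omega^T(x-x')$. Riemann sums show that, as $\ell\to\infty$,
$$\frac{\sum|\omega/\ell|^{2s}\gamma_\omega}{\sum\gamma_\omega}\to\frac d{4s+d},\qquad v_d\ell^d\frac{\sum\gamma_\omega^2}{(\sum\gamma_\omega)^2}\to\frac{2(2s+d)}{4s+d}.\tag{A.2}$$

Terms in which a derivative falls on $\chi$ contribute a fraction $O(1/\ell)$ of $E|g|_s^2$. By (A.2) and (2.2), $E|g|_s^2\le(1-\eta/2)R^2$ for large $\ell$. Both $\|g\|^2/\rho^2$ and $|g|_s^2$ are averages of $M$ independent bounded variables, and $E\|\int g\mathbf x\|^2\lesssim\rho^2/M$. So with prior probability tending to one, $g$ is a linear combination of the regressors plus a member of $\mathcal G(\rho)$. It suffices to bound the average power under this prior.

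By Parseval's identity and (A.2), for large $\ell$ and $n$,
$$\sup_z\int\Sigma(z,z')^2dz'\le M^{-1}\sum\gamma_\omega^2\le(1+C_1\eta)\,2u^2/N^2,\tag{A.3}$$
where $C_1$ depends only on $d$.

*Step 2: conditioning on the pilot.* Given the pilot, the restrictions of $g$ to different cubes remain independent. Under $H_0$, with probability tending to one, each cube holds $O(r/M+L)$ pilot records. A cube has a bounded number of sign patterns. By a Gaussian tail bound and a union bound, with probability tending to one, the pilot log-likelihood ratio of every pattern in every cube is $O(\delta)$, where
$$\delta^2=\rho^2L(r/M+L)\to0.$$
In each cube the posterior density with respect to the prior is then $1+O(\delta)$. Fix a sequence of pilots and seeds for which this and (2.3) hold.

*Step 3: a Poisson experiment.* Given $g$ and their number, the selected records are i.i.d. By the Cauchy–Schwarz inequality, the selection probability is at most $(e^{\|g\|_\infty^2}\int q)^{1/2}\to0$. By (F4), we may replace the selected records by a Poisson process with intensity $(1+h_g)\mu$, where
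$$d\mu=nP(k_i=k)\,\pi_k(z,y)\phi(y)\,dz\,dy,\qquad h_g=e^{g(z)y-g(z)^2/2}-1.$$
For a constant $C_2$,
$$|h_g|\lesssim\rho(1+|y|)e^{C_2\rho|y|},\qquad|h_g-gy|\lesssim\rho^2(1+y^2)e^{C_2\rho|y|}.$$
Put
$$a_j=n\rho^2\int_{Q_j}J,\qquad c_j=\rho^4\int_{z\in Q_j}(1+y^2)^2e^{4C_2\rho|y|}d\mu,\qquad\bar a_j=a_j+c_j.$$
The mass of $\mu$ is $O(r)$, and its $y$-marginal is at most $n\phi$. Splitting at $|y|=4\sqrt L$ gives
$$\sum a_j\lesssim\rho^2rL,\qquad\sum c_j\lesssim\rho^4rL^2.\tag{A.4}$$
Hence $\sum c_j\lesssim D/N\to0$ and $\delta^2\sum a_j\lesssim L^{-2}+DL/N\to0$. By (2.3), $\sum a_j^2\le n^2\rho^4\|J\|^2/M\lesssim1$ and $\max a_j\to0$. Therefore $\sum\bar a_j^3\to0$.

*Step 4: moments of the likelihood ratio.* Let $\Lambda_{j,g}$ be the likelihood ratio of the process in $Q_j$, and let $\Lambda_j$ be its posterior average. Under $H_0$, the $\Lambda_j$ are independent with mean one. For functions $g_1,\dots,g_4$ and $S\subset\{1,\dots,4\}$, put $H_S=\int_{z\in Q_j}\prod_{i\in S}h_{g_i}\,d\mu$. The exponential formula for Poisson processes gives, for $I\subset\{1,\dots,4\}$,
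$$E\prod_{i\in I}\Lambda_{j,g_i}=\exp\Big(\sum_{S\subset I,\,|S|\ge2}H_S\Big).\tag{A.5}$$
For $|S|=2,3,4$, the quantity $|H_S|$ is at most a constant times $\bar a_j$, $(\bar a_jc_j)^{1/2}$ and $c_j$, respectively.

Let $E'$ average over independent posterior draws $g_i$. Then
$$s_j^2:=\mathrm{Var}(\Lambda_j)=E'H_{\{1,2\}}+\tfrac12E'H_{\{1,2\}}^2+O(\bar a_j^3).$$
The posterior mean of $g$ is $O(\delta\rho)$, so $E'H_{\{1,2\}}\lesssim\delta^2a_j+c_j$. Also
$$H_{\{1,2\}}=n\int_{Q_j}g_1g_2J+O\{(\bar a_jc_j)^{1/2}\}.$$
We replace the posterior by the prior in the second moment and use $\bar a_j^{3/2}c_j^{1/2}\le\bar a_j^3+c_j$. This gives
$$\sum_js_j^2\le\frac{1+O(\delta)}2\,n^2\iint\Sigma(z,z')^2J(z)J(z')\,dz\,dz'+o(1)\le(1+C_1\eta)u^2+o(1).\tag{A.6}$$
The last step uses $2J(z)J(z')\le J(z)^2+J(z')^2$, (A.3) and (2.3). The same bounds show that $\max s_j\to0$.

By (A.5) and inclusion–exclusion, $E\prod_{i=1}^4(\Lambda_{j,g_i}-1)$ is the sum of $\prod_{S}(e^{H_S}-1)$ over all families of sets of size at least two that cover $\{1,\dots,4\}$. After averaging, the three pairings contribute $3s_j^4$. Every other family contributes $O(\bar a_j^3+c_j)$. Thus $\sum_jE(\Lambda_j-1)^4\to0$.

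*Step 5: conclusion.* Consider a subsequence along which $\sum s_j^2\to v^2$. Lyapunov's theorem and a Taylor expansion give $\sum\log\Lambda_j\xrightarrow{d}N(-v^2/2,v^2)$. By the Neyman–Pearson lemma, a test of conditional size $a$ has conditional average power at most
$$\Phi\{(1+C_1\eta)u+\Phi^{-1}(a)\}+o(1).\tag{A.7}$$

It remains to average over the pilot. Outside an event of vanishing probability, the pilot can be extracted from a Poisson sample of mean size $2r$. Step 4 for that sample, with $\delta=0$ and $J\equiv2r/n$, gives $\sum s_j^2\lesssim r^2/N^2+o(1)\to0$. So the laws of the pilot under the prior and under $H_0$ differ by $o(1)$ in total variation.

We may therefore average (A.7) under $H_0$. The function in (A.7) is increasing and concave in $a$, so Jensen's inequality allows us to replace $a$ by $\alpha$. Letting $\eta\to0$ completes the proof. □

**Proof of Theorem 2.** Fix $z$ with $q(z)>0$, and choose $t$ with $q_t=q(z)$. By the Neyman–Pearson lemma, $J(z)\le J_t$, with equality only if $\pi_k=I(|\epsilon|>t)$ almost surely. Next,
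$$\frac d{dt}\log\frac{J_t^2}{q_t}=\frac{2\phi(t)(J_t-2t^2q_t)}{J_tq_t},\qquad\frac{J_t}{t^2q_t}=\frac1{t^2}+\Big\{\int_0^\infty e^{-x-x^2/(2t^2)}dx\Big\}^{-1}.$$
The last expression decreases strictly from $\infty$ to $1$. So $t_*$ exists, is unique, and is the only maximizer of $J_t^2/q_t$. Thus $J(z)^2\le c_*q(z)$, with equality exactly when $q(z)=0$ or the rule at $z$ is $I(|\epsilon|>t_*)$. Integrating over $z$ proves the theorem. □

**Proof of Theorem 3.** *Bounds for all rules.* Given the pilot and the seed, the number of selected records is binomial with mean $n\int q$. Budget $r$ therefore implies $n\int q\le r+r^{2/3}$ with null probability tending to one. Theorem 2 then gives $n\|J\|\le\{1+o(1)\}N_*$.

In part (a), $D\asymp(nr)^{d/(4s+d)}$. Since $\nu>\nu_0>1/2$ and $d/(4s+d)<1/3$,
$$rD/n\ge n^c\ \text{ for some }c>0,\qquad D=o(r).\tag{A.8}$$
As $J\le1$, the last condition in (2.3) follows from (A.8), and Theorem 1 applies.

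In part (b), take $g=\rho g_0$ for a fixed smooth $g_0$ of norm one that is orthogonal to $\mathbf x$. In the Poisson experiment above, the chi-squared divergence is $\exp(\int h_g^2d\mu)-1$. As in (A.4), $\int h_g^2d\mu\lesssim\rho^2rL+\rho^4rL^2\to0$. The same holds for the pilot, which proves the first claim of (b).

*Preliminaries for Algorithm 2.* The procedure is equivariant, so take $\boldsymbol\beta=\mathbf 0$ and $\sigma=1$. Put $f=g-\tilde{\boldsymbol\beta}_0^T\mathbf x$, so that $\tilde\sigma e_i=f(Z_i)+\epsilon_i$. By (F1), $g$ is uniformly bounded. Hence, uniformly under both hypotheses,
$$\tilde{\boldsymbol\beta}_0=O_P(r_0^{-1/2}),\qquad\tilde\sigma^2=1+\|g\|^2+O_P(r_0^{-1/2}).\tag{A.9}$$

The guard sample has expected size $O(r/L)$. Under $H_0$, the main sample has size at most $(1-L^{-1/2})r\{1+O_P(r_0^{-1/2})\}$. So the rule has budget $r$. Rejection on overflow can only increase power, and we ignore it below.

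Always $\Delta\ge1$. In part (b), $W^d\lesssim r^{d/(2s)}\lesssim n/r\le M$, so $\Delta\asymp1$. In part (a), $W/b\to\infty$ by (A.8). Then (F2) and (F1) give, respectively,
$$M\Delta^2\sim D\int_0^1(1-x^{2s/d})^2dx=\frac{8s^2D}{(2s+d)(4s+d)},\qquad\|\kappa\|_\infty\lesssim D.\tag{A.10}$$
For the second bound, apply (F1) on the span of the $\psi_l$ with $w_l>0$ to get $\sum_{w_l>0}\psi_l(z)^2\lesssim(W/b)^d$.

In part (a), $r\rho^2/\Delta\asymp(Mr/n)^{1/2}$. Thus in both parts
$$r\rho^2/\Delta\gtrsim L^{13/2}.\tag{A.11}$$

*The main statistic.* Consider part (a). Put $\tau=M'/M\sim r/(nq_*)$ and $\Omega=nJ_*\Delta\sqrt{2M'}$. Condition on the pilot and on $\mathcal P$, and suppose that $\|f\|_\infty\to0$ and $\tilde\sigma\to1$.

Apply Lemma 1 with $\xi=e\,I(|e|>t_*)$ and with $\kappa$ restricted to $\mathcal P$. Here $H^2=M'\Delta^2\asymp rD/n$ and $G\to J_*$ uniformly. The conditions of the lemma follow from (A.8) and (A.10). Since $n=o(\Omega)$, we have $EU_1^2=o(\Omega\,ET)$, and so
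$$T/\Omega=\{1+o_P(1)\}ET/\Omega+\mathcal Z_n,\qquad\mathcal Z_n\xrightarrow{d}N(0,1).\tag{A.12}$$
The smooth map $v\mapsto E\{(v+\epsilon)I(|v+\epsilon|>t)\}$ vanishes at zero and has derivative $J_t$ there. Therefore, uniformly in $z$,
$$|F(z)-J_*f(z)|\le o(1)|f(z)|.\tag{A.13}$$

*Size.* Under $H_0$, $\|f\|_\infty^2=O_P(L/r)$. In part (a), this gives $ET\lesssim n^2\tau\|f\|_\infty^2=O_P(nL)=o_P(\Omega)$. By (A.12), the first rule in (3.3) has limiting size $\alpha$.

For the second rule, condition on the pilot, the covariates and the guard membership. Then $\tilde\sigma^2T_j=(\mathbf f+\boldsymbol\epsilon)^T\mathbf A_j(\mathbf f+\boldsymbol\epsilon)$, where $\mathbf A_j$ has zero diagonal and $\|\mathbf A_j\|_F=V_j$. The vector $\mathbf f$ of values of $f$ on the guard sample satisfies $\|\mathbf f\|^2=O_P(r/L)\,O_P(L/r)=O_P(1)$.

We have $|\mathbf f^T\mathbf A_j\mathbf f|\le V_j\|\mathbf f\|^2$, and $\mathbf f^T\mathbf A_j\boldsymbol\epsilon$ is normal with standard deviation at most $V_j\|\mathbf f\|$. By (F5) and a union bound over $M\le n$ cubes, $|T_j|\le O_P(L)V_j$ for all $j$ simultaneously. So the second rule has size $o(1)$ in both parts.

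*Power.* Fix any sequence $g\in\mathcal G(\rho)$. Condition on pilots for which the errors in (A.9) are at most $r_0^{-1/3}$. Then $\|f\|\ge\|g\|\ge\rho$ and $|f|_s\le R+o(1)$. Put $A_j=\sum_lw_l\langle f,\psi_{jl}\rangle^2$ and $A=\sum_jA_j$. Since $\sum_{j,l}\lambda_lb^{2s}\langle f,\psi_{jl}\rangle^2=|f|_s^2$,
$$A\ge\|f\|^2-W^{-2s}|f|_s^2\ge\Big\{\frac{4s}{4s+d}-o(1)\Big\}\|f\|^2.\tag{A.14}$$
Call a cube *heavy* if $nA_j\ge\Delta L^3$, and *light* otherwise. The light cubes contribute a total
$$A'\le M\Delta L^3/n\lesssim\Delta L^{16}/r.\tag{A.15}$$

*Case 1: $A'\le(1-1/L)A$.* The heavy cubes then contribute at least $A/L$. The probability that no heavy cube has $U_j\le rA_j/(\Delta L^5)$ is at most $\exp\{-rA/(\Delta L^6)\}$. This tends to zero by (A.11) and (A.14).

Condition on the $U_j$ and take such a cube. It satisfies $np_jA_j\ge\Delta L^3$. Apply Lemma 1 with $\kappa$ restricted to $Q_j$, and with $\xi=f(Z)+\epsilon$ for guard records in $Q_j$ and $\xi=0$ otherwise. Then $F=p_jf$ on $Q_j$, $\bar G\lesssim p_j$ and $H=\Delta$. Chebyshev's inequality gives
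$$\tilde\sigma^2T_j=\{1+o_P(1)\}n^2p_j^2A_j\ge\{1+o_P(1)\}np_j\Delta L^3.$$
Since $EV_j^2\le n^2p_j^2\Delta^2$ and $\tilde\sigma$ is bounded, the second rule rejects with probability tending to one.

In part (b), (A.15) gives $A'=o(A)$, so Case 1 always applies. This completes the proof of (b).

*Case 2: $A'>(1-1/L)A$.* In part (a), $\Delta\lesssim\sqrt r$, so (A.14) and (A.15) give $\|f\|\to0$. By (F1) and (A.9), $\|f\|_\infty\to0$ and $\tilde\sigma\to1$. Hence (A.12) and (A.13) apply.

The sum of $A_j$ over the light cubes in $\mathcal P$ has mean $\tau A'$ and variance at most $\tau A'\Delta L^3/n$. By (A.11), it equals $\{1+o_P(1)\}\tau A$. By Markov's inequality and (A.14), $\int_{\mathcal P}f^2=O_P(\tau A)$. The triangle inequality for the seminorm $\langle\cdot,\mathcal K\,\cdot\rangle^{1/2}$, together with (A.13), now gives $ET\ge\{1-o_P(1)\}n^2J_*^2\tau A$.

Finally, $nJ_*\sqrt\tau\sim N_*$. By (A.10) and (A.14),
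$$\frac{ET}\Omega\ge\{1-o_P(1)\}\frac{N_*A}{(2M\Delta^2)^{1/2}}\ge\{1-o_P(1)\}\,u(N_*,\rho).$$
By (A.12), the power is at least $\Phi(u-z_\alpha)-o(1)$. This proves (a). □

**Proof of Theorem 4.** Take $\boldsymbol\beta=\mathbf 0$ and $\sigma=1$, and let $\tau=M'/M$. Let $\boldsymbol\Gamma_{\mathcal P}$ be the average of $\mathbf x\mathbf x^T$ over $\mathcal P$. Since $M'\to\infty$, it converges to $\boldsymbol\Gamma$ in probability. Condition on the pilot and on $\mathcal P$. By (A.9) and a Taylor expansion of the conditional means, the sums over the main sample satisfy
$$\sum\mathbf X_i\mathbf X_i^T=n\tau q_*\{\boldsymbol\Gamma_{\mathcal P}+O_P(r_0^{-1/2})\},$$
$$\sum\mathbf X_i(Y_i-\tilde{\boldsymbol\beta}_0^T\mathbf X_i)=-n\tau J_*\{\boldsymbol\Gamma_{\mathcal P}+O_P(r_0^{-1/2})\}\tilde{\boldsymbol\beta}_0+\mathbf S.$$
Here $\mathbf S$ is centered, and $\mathbf S/(n\tau J_*)^{1/2}\xrightarrow{d}N(\mathbf 0,\boldsymbol\Gamma)$ by Lyapunov's theorem. Since $J_*=2t_*^2q_*$, the pilot error cancels to first order:
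$$\breve{\boldsymbol\beta}=\{\boldsymbol\Gamma^{-1}+o_P(1)\}\mathbf S/(n\tau J_*)+O_P(r_0^{-1}).$$
The limit law follows from $n\tau J_*\sim2t_*^2r$ and $r_0^{-1}=o(r^{-1/2})$.

Now let $\mathbf x(z)=(1,z^T)^T$. Expand the coordinates of $Z$ in binary and multiply $\boldsymbol\Gamma^{-1}\mathbf X$ by an independent sign. The result is a convergent series of vectors with independent symmetric signs. By (F6), $(E\|\boldsymbol\Gamma^{-1}\mathbf X\|)^2\ge\mathrm{tr}(\boldsymbol\Gamma^{-1})/2$. It remains to check that $2t_*^2>\pi$. At $t^2=\pi/2$ we have $J_t/q_t=3.17\ldots>2t^2$, so $t_*>t$. □

**Proof of Theorem 5.** (a) We may take $\rho=\rho_K/L$, $\boldsymbol\beta=\mathbf 0$ and $\sigma=1$. Use $M=b^d$ cubes with $b=\lfloor c\rho^{-1/s}\rfloor$. Let $\chi_j$ be the copy on $Q_j$ of a fixed smooth bump $\chi$ with values in $[0,1]$. Put $g=\sum\theta_j\chi_j$, where the $\theta_j$ are independent $N(0,v)$ and $v=2\rho^2/\int\chi^2$. For small $c$, the argument in Step 1 of the proof of Theorem 1 shows that this prior gives the alternative probability tending to one.

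We have $M\le n^{2/3}$ for large $n$. By Chernoff's bound, with probability tending to one, every cube holds $O(n/M)$ records, of which $O(m/M+L)$ are at any one site. Condition on such labels and covariates, and on the seed.

Let $A_{ii'}=\sum_j\chi_j(Z_i)\chi_j(Z_{i'})$. Write $\mathbf A=\mathbf A_0+\mathbf A_1$, where $\mathbf A_0$ consists of the within-site blocks. The entries of $\mathbf A$ lie in $[0,1]$ and vanish across cubes. Counting entries, and bounding operator norms by row sums, gives
$$\|\mathbf A\|_F^2\lesssim\frac{n^2}M,\qquad\|\mathbf A_0\|_F^2\lesssim n\Big(\frac mM+L\Big),\qquad\vartheta\lesssim\frac nM\Big(\frac mM+L\Big),$$
where $\vartheta$ is defined from $\mathbf A_1$ as in Lemma 2.

Let $\varphi$ be the test, and let $P(t)$ be its rejection probability when the $\theta_j$ have variance $t$. The heat equation in $\boldsymbol\theta$ gives
$$P'(t)=\tfrac12E\{\varphi\cdot(\boldsymbol\epsilon^T\mathbf A\boldsymbol\epsilon-\mathrm{tr}\mathbf A)\}.$$
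For fixed $\boldsymbol\theta$, the responses are a fixed shift of $\boldsymbol\epsilon$, and $\varphi$ is a function of the history. So Lemma 2 bounds the contribution of $\mathbf A_1$. The Cauchy–Schwarz inequality bounds that of $\mathbf A_0$, or of all of $\mathbf A$. Integrating over $t\in[0,v]$, we obtain
$$\{P(v)-P(0)\}^2\lesssim\rho^4\min\Big\{\frac{n^2}M,\ nL+\frac{nm}M+\frac{nrL^2}M+\frac{nmrL}{M^2}\Big\}.\tag{A.16}$$

Recall that $M\asymp\rho^{-d/s}$. If $\rho_K=n^{-2s/(4s+d)}$, the first bound tends to zero. Otherwise $\rho_K$ is the minimum in (4.1), and each of the last three terms contributes $O(L^{-2})$. The hypothesis of the theorem gives $\max(m,r)\ge\sqrt n$. Since $4s/(4s+d)>2/3$, it follows that $\rho_K^4\le1/n$, so $\rho^4nL\to0$ as well. This proves (a).

(b) We may take $\rho=L^9\rho_K$. Denote the three terms of the minimum in (4.1) by $\rho_1,\rho_2,\rho_3$. Note that $\rho_1\le\rho_3$ if and only if $m\le(nr)^{d/(4s+d)}$.

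Suppose first that $\rho_1$ is the smallest. Then $\nu\ge\nu_0$, either by assumption or because $m\ge n/r$. In particular $\rho_1\ge r^{-1/2}$. Algorithm 2 is an $r$-message protocol, and the claim follows from Theorem 3. When $\nu>\nu_0$, we let $\alpha\to0$ and $u-z_\alpha\to\infty$ sufficiently slowly. This case includes $K>r/5$, because then $\nu>\nu_0$ and $m<5n/r$.

In the remaining cases $K\le r/5$. Publish a pilot of $\lfloor r/5\rfloor$ records and use it to center and scale the responses. With one message per site, compute the least squares fit on half of the records. On the other half, the residuals are $f(Z)+\epsilon$, up to a common factor that is bounded above and below in probability. Under $H_0$, $\|f\|^2=O_P(1/n)$.

Let $\mathcal E$ be the projection onto the span of the $\psi_l$ with $\lambda_l<W^{2s}$. Its rank is of order $D$. Under the alternative, $\|\mathcal Ef\|^2\gtrsim\rho^2$ as in (A.14).

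Let $\mathcal K$ be a projection of rank $B$, and let $U$ be the statistic of Lemma 1 computed from these residuals. By that lemma, the test $U>Ln\sqrt B$ has size $o(1)$. Its power tends to one if
$$n\|\mathcal Kf\|^2/(L\sqrt B)\to\infty\quad\text{in probability.}\tag{A.17}$$

If $\rho_2$ is the smallest, treat the label as part of the covariate and use the kernel $K\,I(k=k')\,\mathcal E(z,z')$. This is a projection with $B\asymp KD$ and $\|\mathcal Kf\|=\|\mathcal Ef\|$. Each site sends its own term of $U$. Condition (A.17) holds because $\rho\ge L^9\rho_2$.

If $\rho_3$ is the smallest, use the seed to draw a uniformly random subspace of the range of $\mathcal E$, of dimension $B=\min\{\mathrm{rank}\,\mathcal E,\lfloor r/(5K)\rfloor\}$. Let $\mathcal K$ project onto it. Then $U$ is determined by $B$ linear sums and one diagonal sum from each site. The ratio $\|\mathcal Kf\|^2/\|\mathcal Ef\|^2$ equals one or has a beta distribution with parameters $B/2$ and $(\mathrm{rank}\,\mathcal E-B)/2$. It therefore exceeds $B/(LD)$ with probability tending to one. Condition (A.17) holds because $\rho\ge L^9\max\{\rho_3,n^{-2s/(4s+d)}\}$.

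Both protocols use at most $4r/5$ messages. With probability tending to one, all transmitted sums are bounded by a fixed power of $n$. For large $C_0$, rounding them to fit the messages changes $U$ by $o_P(1)$. This proves (b). □
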